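# Global optimality in joint sparse Gaussian graphical models: the logarithmic penalty is the threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene networks under several conditions are often estimated from a Gaussian likelihood with a concave penalty on the total strength of each edge. In high dimensions, the reweighted graphical lasso used for this purpose has been known to find a global solution only after a constraint is added that makes the problem convex. We show that no constraint is needed if the penalty grows at least logarithmically. With p variables and a sample size n of order log p or more, the following holds with high probability. A stationary point that satisfies a row-sum bound is the only stationary point on the entire positive definite cone, the objective increases along every ray from it, and the algorithm converges to it from every starting value. Under standard conditions such a point exists, and it recovers the joint graph at the optimal order of sample size. For weights proportional to $x^{-\nu}$ the threshold is exactly ν = 1. When ν > 1, the objective has no global minimizer for p > n and can have exponentially many local minimizers.

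**Keywords:** Gaussian graphical models; joint sparsity; nonconvex penalty; global optimality; reweighted graphical lasso

## 1 Introduction

Expression studies commonly record thousands of genes in several tissues from a modest number of donors. Gaussian graphical models (GGMs) turn such data into one conditional dependence network per tissue. Since most gene pairs are expected to be unconnected in all tissues at once, the networks are best estimated together.

Danaher et al. (2014) coupled the networks through convex penalties. Guo et al. (2011) instead penalized the square root of the total absolute strength of each edge. Chun, Zhang and Zhao (2015) placed this penalty in a family indexed by ν > 0, which runs from bridge penalties (ν < 1) through the logarithm (ν = 1) to bounded penalties (ν > 1). They recommended ν = 1 on the basis of simulations. Their theory shows that some local minimizer is consistent when (p + q) log p = o(n), where q is the number of edges. They left open whether the solution computed by their algorithm is a global one.

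Other work answers modified versions of this question. Lam and Fan (2009) proved the existence of a good local minimizer. Fan, Xue and Zou (2014) and Sun et al. (2017) showed that reweighting from a suitable start gives an estimate of oracle quality. Loh and Wainwright (2015) bounded the error of all stationary points under an ℓ₁-type side constraint. The closest results are those of Zhu and Barber (2015), for multiple graphs, and Loh and Wainwright (2017), for one graph. Both obtain global optimality by restricting the precision matrix to an operator norm ball on which the objective is convex; see also Tugnait (2025). Global minimizers for concave penalized regression were studied by Zhang and Zhang (2012) and Ghosh et al. (2026). Carter (2026) discusses a logarithmic penalty on the diagonal that secures the existence of a related estimator.

None of these results describes the unconstrained objective when p > n. The sample covariance matrix is then singular, and the likelihood is unbounded along exponentially many directions with different supports. We prove that, for ν ≤ 1, these directions create no stationary point at all. The main theorem assumes neither sparsity nor a minimum signal, and its hypothesis on the stationary point can be checked from the computed estimate, given a row-sum bound on the true covariance. We also show that the theorem fails for every ν > 1. Thus the penalty that Chun et al. chose empirically is the last one in their family for which the problem is benign.

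Section 2 states the results on the objective, the algorithm and the statistical accuracy of the global solution. Section 3 shows what goes wrong outside our assumptions, and Section 4 concludes. Proofs are in the Appendix.

## 2 Global estimation of multiple Gaussian graphical models with joint sparsity

### 2.1 Brief review of the joint estimator

For each condition t = 1, …, T we observe n independent $N_p(0,\Sigma_0^t)$ vectors, p ≥ 2, with second moment matrix $S^t$. Let $\Omega_0^t=(\Sigma_0^t)^{-1}$ and $\tau=\sqrt{(\log p)/n}$. Samples from different conditions may be arbitrarily dependent, as when all tissues come from the same donors.

For a tuple $\mathbf\Omega=(\Omega^1,\dots,\Omega^T)$ of positive definite matrices, put $a_{jk}=\sum_t|\omega^t_{jk}|$. The objective is

$$F(\mathbf\Omega)=\sum_{t=1}^T\{\operatorname{tr}(S^t\Omega^t)-\log\det\Omega^t\}+\sum_{j\ne k}P(a_{jk}),\tag{1}$$

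where P is concave and nondecreasing, with P(0) = 0. The main examples are the penalties $P_\nu$ defined by

$$P_\nu'(x)=\mu\min\{1,(\varepsilon/x)^\nu\}.$$

Up to scale, these are the penalties $f_2$ (ν = 1) and $f_3$ (ν > 1) of Chun et al. For ν < 1 we get their bridge penalty $f_1$, made linear below ε. The untruncated bridge is treated in Corollary 1.

Let $w(\mathbf\Omega)$ have off-diagonal entries $P'(a_{jk})$ and zero diagonal. A *sign matrix* of $\Omega^t$ is a symmetric $Z^t$ with entries in [−1, 1] such that $z^t_{jk}=\operatorname{sign}\omega^t_{jk}$ whenever $\omega^t_{jk}\neq0$. We call $\mathbf\Omega$ *stationary* if, for some sign matrices,

$$S^t-(\Omega^t)^{-1}+w(\mathbf\Omega)\circ Z^t=0,\qquad t=1,\dots,T,\tag{2}$$

where ∘ is the entrywise product. Every local minimizer is stationary, because it minimizes the convex majorant of F obtained by linearizing P.

Matrices are symmetric unless stated otherwise, and $\langle U,V\rangle=\operatorname{tr}(UV)$. We write $\|U\|$, $\|U\|_F$ and $\|U\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute row sum. The entrywise norms are $|U|_{\max}$ and $|U|_1$. Define

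$$\|U\|_\star=\min_{U=U_1+U_2}\big(\|U_1\|_\infty+\|U_2\|_F\big),\qquad N(U)=\sum_i\min\{\lambda_i(U)^2,1\},$$

where $\lambda_i(U)$ are the eigenvalues. The norm $\|\cdot\|_\star$ dominates the operator norm and is monotone in the absolute values of the entries.

### 2.2 Nonconvex penalty functions with a single stationary point

We call P *(μ, γ)-admissible* if $P'$ is γ-Lipschitz on [0, ∞) and

$$\min\{\mu,\ \mu^2/(\gamma x)\}\le P'(x)\le2\mu\qquad(x\ge0).\tag{3}$$

The lower bound says that P grows at least logarithmically. Admissibility is preserved when γ is increased. The penalty $P_\nu$ is admissible if ν ≤ 1 and ε ≥ μ/γ. So is the log-shift penalty $2\mu\varepsilon\log(1+x/\varepsilon)$ of Zhu and Barber (2015) if ε ≥ 2μ/γ. In these examples F is not convex, since the curvature of the likelihood vanishes as the diagonal grows.

**Condition 1.** The eigenvalues of each $\Sigma_0^t$ lie in [1/K, K].

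A stationary point $\hat{\mathbf\Omega}$ is *K-regular* if, for all t,

$$\|\hat\Omega^t\|_\star\le K,\qquad\|(\hat\Omega^t)^{-1}-\Sigma_0^t\|_\star\le K.$$

If $\|\Sigma^t_0\|_\infty\le K/2$, it suffices that the estimates and their inverses have absolute row sums at most K/2.

**Theorem 1**—Under Condition 1 there are constants A, γ > 0, depending only on K and T, such that the following holds with probability at least $1-2Tp^{-2}$, simultaneously for all μ ∈ [Aτ, 1] and all (μ, γ)-admissible P. If F has a K-regular stationary point $\hat{\mathbf\Omega}$, then it has no other stationary point. Moreover, F is strictly increasing along every segment leaving $\hat{\mathbf\Omega}$, so $\hat{\mathbf\Omega}$ is the unique global minimizer.

The only restriction on the dimension is $n\ge A^2\log p$. Because the event is uniform in μ and P, the tuning parameters may be chosen from the data within the stated range.

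The proof rests on two propositions. The first controls a singular sample covariance matrix in directions of arbitrarily large norm. Let $J(\Delta)=\sum_{j,k}\mu\min(|\Delta_{jk}|,\mu)$.

**Proposition 1**—Assume Condition 1, and fix t, M ≥ 1 and η ∈ (0, 1). There is A = A(K, M, η) such that, with probability at least $1-2p^{-2}$, for all μ ∈ [Aτ, 1] we have $|S^t-\Sigma_0^t|_{\max}\le15K\tau\le\eta\mu$ and

$$\langle S^t,\Delta\rangle\ge\langle\Sigma_0^t,Y\rangle-\eta\{N(\Delta)+J(\Delta)\}$$

whenever $\Delta\succeq-MI$, $Y\preceq\Delta$ and $Y\preceq MI$.

Each entry of Δ adds at most $\mu^2$ to J, however large it is. A logarithmic penalty can pay this price, since $xP'(x)$ stays bounded below. The proof first treats sparse matrices and then passes to all matrices by rounding, a scheme familiar from restricted eigenvalue bounds in regression (Oliveira, 2016). Here the two steps use the sign pattern bound of Warren (1968) and the Kadison–Singer theorem of Marcus et al. (2015), in the form given by Kyng et al. (2020).

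Proposition 1 is centered at the truth. Uniqueness requires an inequality centered at the estimate, with no statistical error term. For weights w > 0 define

$$B(w,a)=\sup_{x\ge0}\{P(x)-wx\}-\{P(a)-wa\}\ \ge0,$$

which vanishes when $w=P'(a)$. This is the concave duality behind the hierarchical formulations of Guo et al. and Chun et al.

**Proposition 2**—The constants and the event in Theorem 1 can be chosen so that the following holds, with c = c(K, T) > 0. Let $\hat{\mathbf\Omega}$ be a K-regular stationary point. Let $\mathbf\Omega$ be any positive definite tuple with sign matrices $Z^t$, and put $\Delta^t=\Omega^t-\hat\Omega^t$. Then, for every w with zero diagonal and off-diagonal entries in $(0,P'(0)]$,

$$\sum_t\langle S^t-(\Omega^t)^{-1}+w\circ Z^t,\Delta^t\rangle+\sum_{j\ne k}B(w_{jk},a_{jk})\ \ge\ c\sum_tN(\Delta^t).\tag{4}$$

### 2.3 Algorithm

The algorithm is the local linear approximation of Zou and Li (2008), as used by Guo et al. and Chun et al.

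1. Choose any positive definite tuple $\mathbf\Omega^{(0)}$.
2. Given $\mathbf\Omega^{(l)}$, set $w=w(\mathbf\Omega^{(l)})$. For each t, let $\Omega^{(l+1),t}$ minimize $\operatorname{tr}(S^t\Omega)-\log\det\Omega+\sum_{j\ne k}w_{jk}|\omega_{jk}|$.

Each subproblem has a unique solution, because the weights and the diagonal of $S^t$ are positive. Write $F_l=F(\mathbf\Omega^{(l)})-\inf F$.

**Theorem 2**—In the setting of Theorem 1, suppose that a K-regular stationary point $\hat{\mathbf\Omega}$ exists. There is C = C(K, T) such that, for every start and every ζ ∈ (0, 1/2],

$$F_l+\sum_t\|\Omega^{(l),t}-\hat\Omega^t\|_F^2\le\zeta\qquad\text{for all }l\ge C\{F_0+\log(1/\zeta)\}.$$

For the start $\Omega^{(0),t}=\operatorname{diag}(S^t)^{-1}$ we have $F_0\le Cp$.

No consistent initial estimate is required.

### 2.4 Consistency and sparsistency of the global solution

We now give conditions on the model under which a regular stationary point exists. Let E be the set of ordered pairs j ≠ k with $\omega^t_{0,jk}\ne0$ for some t, and let q = |E|. Let Ē be E together with the diagonal, and let d be the largest number of entries of Ē in a row. Write $U_{\bar E}$ for U with the entries outside Ē set to zero. Let κ ∈ (0, 1] be a lower bound for $\sum_t|\omega^t_{0,jk}|$ on E.

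**Condition 2.** For all t, $\|\Sigma_0^t\|_\infty\le K$, and $|D|_{\max}\le K|(\Sigma_0^tD\Sigma_0^t)_{\bar E}|_{\max}$ for all D supported on Ē.

This bounds the two constants of Ravikumar et al. (2011). It does not include their irrepresentability condition.

**Theorem 3**—For K ≥ 1 there are A, γ, c, C > 0, depending only on K and T, with the following property. Let μ ∈ [Aτ, 1] and let P be (μ, γ)-admissible. In each case below, with probability at least $1-2Tp^{-2}$, F has exactly one stationary point $\hat{\mathbf\Omega}$, and the conclusions of Theorems 1 and 2 hold.

(a) Suppose $\|\Sigma_0^t\|\le K$, $\|\Omega_0^t\|_\infty\le K$ and $(p+q)\mu^2\le c$. Then $\sum_t\|\hat\Omega^t-\Omega_0^t\|_F\le C\mu\sqrt{p+q}$.

(b) Suppose Condition 2 holds and $P'(\kappa/2)\le c\mu$. Then the union of the estimated edge sets is exactly E, and for all t

$$|\hat\Omega^t-\Omega_0^t|_{\max}\le C\mu,\qquad\|\hat\Omega^t-\Omega_0^t\|\le Cd\mu.\tag{5}$$

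(c) Suppose Condition 2 holds and dμ ≤ c. Suppose also that, for all t and all D supported on Ē, the entries of $\Sigma_0^tD\Sigma_0^t$ outside Ē are at most $(1-1/K)|(\Sigma_0^tD\Sigma_0^t)_{\bar E}|_{\max}$ in absolute value. Then all estimated edges lie in E, and (5) holds.

The regularity conditions of Chun et al. imply the norm bounds in (a). Indeed, if $\|\Omega\|\le\xi_2$ and the nonzero off-diagonal entries are at least $\xi_3$ in size, then $\|\Omega\|_\infty\le\xi_2+\xi_2^2/\xi_3$. In their regime, therefore, the consistent local minimizer for an admissible penalty is the only one.

Parts (b) and (c) allow p to be exponentially large in n. Take $P=P_\nu$ with ν ≤ 1, μ = Aτ and ε = 2μ/γ. The requirement in (b) is then

$$n\ge C_\nu\,\kappa^{-2}\log p,$$

with $C_\nu$ depending on ν, K and T. This order is necessary for graph recovery by any method (Wang et al., 2010). Part (c) replaces the minimum signal by irrepresentability.

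Penalties that are very steep at zero can trap the algorithm there. Their global minimizer is nevertheless identified by a comparison argument.

**Corollary 1**—In Theorem 3(b), let $P=P_\nu$ with ν ≤ 1 and ε ≥ 2μ/γ. Let π be concave and nondecreasing, with π(0) = 0 and $\pi(x)=\pi_\infty\le\mu\kappa/4$ for x ≥ ε. Then the same $\hat{\mathbf\Omega}$ is the unique global minimizer of (1) with penalty $P_\nu+\pi$.

This covers the bridge penalty $\mu\varepsilon^\nu x^{1-\nu}/(1-\nu)$ if κ ≥ 4εν/(1 − ν). In particular, the global minimizer of the square root criterion of Guo et al. is found by running the algorithm with truncated weights. It also covers the logarithmic penalty with derivative $\mu\varepsilon/\max(x,\varepsilon_0)$, where $\varepsilon_0<\varepsilon$, if $\kappa\ge4\varepsilon\log(\varepsilon/\varepsilon_0)$.

## 3 Discussion of the assumptions

### 3.1 Choice of the penalty function

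Part (a) below is an elementary observation. Part (b) shows that the difficulty for ν > 1 is not confined to infinity.

**Theorem 4**—(a) If p > n and P(x) = o(log x) as x → ∞, then inf F = −∞.

(b) Let $P=P_\nu$ with ν > 1, ε ≤ 1 and 15τ < μ ≤ 1/2. Let $\Sigma_0^t=I$ for all t and p ≥ n ≥ 2. There is $c_\nu>0$, depending only on ν, such that for $m=c_\nu\,p\,n^{-5/2-1/(\nu-1)}$, with probability at least $1-Tp^{-2}-e^{-m/4}$, F has at least $2^m$ local minimizers with distinct edge sets. One of them is diagonal and 2-regular. Each of the others contains a clique of n variables.

The proof of (b) applies equally to SCAD and MCP. Within the family $P_\nu$, increasing ν reduces the shrinkage of strong edges, and ν = 1 is the largest value for which Theorem 1 holds.

### 3.2 The regularity requirement

The norm $\|\cdot\|_\star$ cannot be replaced by the operator norm. Let T = 1, let p ≡ 1 (mod 4) be prime, and let $\Pi_{jk}$ be the Legendre symbol of j − k. Then $\|\Pi\|=\sqrt p$, $\Pi\mathbf 1=0$, and half of the off-diagonal entries are +1. Fix any γ ≤ 1/4 and take

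$$P=P_1,\quad\varepsilon=\frac1{4\sqrt p},\quad\mu=\gamma\varepsilon,\quad\hat\Omega=I+\varepsilon\Pi,\quad\Sigma_0=\hat\Omega^{-1}-\mu\Pi .$$

Both matrices have eigenvalues in [1/2, 2]. If $S=\Sigma_0$, then $\hat\Omega$ is stationary. It is the unique minimizer of F on $\{\|\Omega\|<2\}$, where F is strictly convex. Adding $\varepsilon\mathbf 1\mathbf 1'$ removes half of the edges and doubles the rest, so

$$F(\hat\Omega+\varepsilon\mathbf 1\mathbf 1')-F(\hat\Omega)\le\frac{\sqrt p}4-\frac{\gamma(1-\log2)(p-1)}{32}.$$

This is negative for large p. By continuity, a well-conditioned local minimizer that is not global persists with high probability for large n. An operator norm constraint can therefore be inactive and still exclude a better solution.

## 4 Conclusion

For penalties of at least logarithmic growth, a regular stationary point of the joint GGM objective is its only stationary point, and the reweighted graphical lasso finds it from any start. Under the conditions of Theorem 3, this answers the question of Chun et al. affirmatively for ν ≤ 1, including when p is much larger than n. For ν > 1 and p > n the answer is negative.

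Our constants are not optimized and are too large to guide tuning in practice. They depend on T, so the results do not measure the gain from pooling many conditions. We also do not know whether F can have several stationary points when the true model has bounded row sums but no regular stationary point exists.

## Appendix

We use three published results.

**(R1)** (Boucheron et al., 2013, Example 2.12.) If $\tilde S$ is the second moment matrix of n independent N(0, I) vectors and U is fixed, then $|\langle\tilde S-I,U\rangle|\le2\|U\|_F\sqrt{x/n}+2\|U\|x/n$ with probability at least $1-2e^{-x}$.

**(R2)** (Warren, 1968; Goldberg and Jerrum, 1995.) A list of s ≥ k real polynomials of degree at most p in k variables takes at most $(8eps/k)^k$ sign vectors in $\{-1,0,1\}^s$.

**(R3)** (Kyng et al., 2020, Theorem 1.4.) Let $\xi_i$ be independent finitely supported real random variables and let $u_i$ be vectors. There are values $\xi_i^*$ in the supports such that

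$$\Big\|\sum_i(\xi_i^*-\mathbb E\xi_i)u_iu_i'\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i')^2\Big\|^{1/2}.$$

By the Eckart–Young theorem, $N(U)=\min_R\{\operatorname{rank}R+\|U-R\|_F^2\}$. Hence $N(U+V)\le2N(U)+2N(V)$. Also $N(V^{1/2}UV^{1/2})\le K^2N(U)$ if $0\preceq V\preceq KI$ and K ≥ 1.

### Proof of Proposition 1

We drop the index t and may assume τ ≤ 1. Put $W=S-\Sigma_0$ and $\tilde S=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$. For any other matrix U, put $\tilde U=\Sigma_0^{1/2}U\Sigma_0^{1/2}$. Let $M_1=K(M+34)$, and let ψ(U) be $\tilde U$ with each eigenvalue λ replaced by $\min(\lambda,M_1)$. Constants C in this proof depend only on K and M.

**Lemma 1**—With probability at least $1-2p^{-2}$, we have $|W|_{\max}\le15K\tau$ and

$$|\langle\tilde S-I,\psi(U)\rangle|\le C\{\tau\sqrt{mN(U)}+\tau^2m\}$$

for every m and every U with at most m nonzero entries and $\tilde U\succeq-M_1I$.

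*Proof.* The bound on W follows from (R1) with x = 5 log p and a union bound, with failure probability at most $p^{-2}$. It implies $\|\tilde S-I\|_F\le Cp\tau$.

If $\|\tilde U\|<1$, the left side is $|\langle W,U\rangle|\le15K\tau\sqrt m\|U\|_F$, and $\|U\|_F^2\le K^2N(\tilde U)$. This proves the claim, so we may assume $N(\tilde U)\ge1$.

Fix one of at most $p^{2m}$ supports, with k ≤ m free entries. The resolvent $(\tilde U+2M_1I)^{-1}$ has entries in [−1, 1]. They have the form $f_{ab}/f$, where the determinant f is positive and $f,f_{ab}$ are polynomials of degree at most p in the free entries. Apply (R2) to the at most $3p^6$ polynomials $f_{ab}-ip^{-4}f$, for integers $|i|\le p^4$. This divides the matrices U into at most $(24ep^7)^m\le p^{14m}$ classes. Within a class, resolvents differ by at most $p^{-4}$ entrywise, and so by at most $p^{-3}$ in Frobenius norm.

The matrix ψ(U) is obtained from the resolvent by applying $y\mapsto\min(1/y-2M_1,M_1)$. This function is $9M_1^2$-Lipschitz on (0, ∞), and it has the same Lipschitz constant on matrices in Frobenius norm. One representative from each class therefore gives a deterministic $Cp^{-3}$-net for the matrices ψ(U), of size at most $p^{16m}$ over all supports.

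Apply (R1) with x = 20m log p to each net point. The total failure probability is at most $2\sum_{m\ge1}p^{-4m}\le p^{-2}$. We have $\|\psi(U)\|\le M_1$ and $\|\psi(U)\|_F^2\le M_1^2N(\tilde U)$. Passing to the net costs $C\tau p^{-2}$, which is absorbed because $N(\tilde U)\ge1$. ∎

**Lemma 2**—Let $|D|_{\max}\le\rho\le1$. There are a matrix Ξ and a diagonal V ⪰ 0 such that D + Ξ has at most $35|D|_1/\rho$ nonzero entries, and

$$-34I\preceq\Xi\preceq34(I+V),\quad\operatorname{tr}V\le\rho|D|_1,\quad|\Xi|_1\le52|D|_1,\quad N(\Xi)\le104\rho|D|_1.$$

*Proof.* Let $s_j=\sum_k|D_{jk}|$, and call j heavy if $s_j>1$. Put $\Lambda=\operatorname{diag}(1+\rho s_j)$ and $V=\operatorname{diag}(\rho s_j1\{s_j>1\})$, so that Λ ⪯ 2I + V. Let $D^\circ$ retain the off-diagonal entries of D that have a heavy endpoint. Then $\|D-D^\circ\|_\infty\le1$.

For each pair i = {j, k} in the support of $D^\circ$, let $v_i=\mathbf e_j+\operatorname{sign}(D_{jk})\mathbf e_k$ and $u_i=\Lambda^{-1/2}v_i$. Let $\xi_i\in\{0,\rho\}$ have mean $|D_{jk}|$. We have $\operatorname{Var}\xi_i\le\rho|D_{jk}|$, $\|u_i\|^2\le2$ and $v_iv_i'\preceq2(\mathbf e_j\mathbf e_j'+\mathbf e_k\mathbf e_k')$. Hence $\sum_i\operatorname{Var}(\xi_i)(u_iu_i')^2\preceq4I$.

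By (R3) there are $\xi^*_i\in\{0,\rho\}$ such that $Q=\sum_i(\xi_i^*-\mathbb E\xi_i)v_iv_i'$ satisfies ±Q ⪯ 8Λ. In particular $|Q_{jj}|\le8\Lambda_{jj}$. Let $D^*$ have entries $\xi_i^*\operatorname{sign}(D_{jk})$ on these pairs and zero elsewhere. Since $D^*-D^\circ$ is the off-diagonal part of Q,

$$\pm(D^*-D)\preceq16\Lambda+I\preceq34I+17V.$$

For heavy j, $\sum_{i\ni j}\xi_i^*\le s_j+8\Lambda_{jj}\le17s_j$. Thus $|D^*|_1\le34|D|_1$, and $D^*$ has at most $34|D|_1/\rho$ nonzero entries. Also $|D^*-D|_{\max}\le\rho$, so $\|D^*-D\|_F^2\le35\rho|D|_1$. Finally, V has at most $|D|_1$ nonzero entries and $N(17V)\le17\operatorname{tr}V$. The matrix $\Xi=D^*-D+17V$ has all the stated properties. ∎

To prove the proposition, let ζ ∈ (0, 1), A = 1/ζ and ρ = ζμ, so that τ ≤ ρ. Write J = J(Δ). Let D retain the entries of Δ of size at most ρ. Then $|D|_1\le J/\mu$, and at most J/(μρ) entries of Δ are larger than ρ.

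Take Ξ and V from Lemma 2 and put U = Δ + Ξ. The number m of nonzero entries of U is at most 36J/(μρ). Therefore

$$\tau^2m\le36\zeta J,\qquad N(U)\le C\{N(\Delta)+J\},\qquad\tilde U\succeq-M_1I.$$

The matrix $Y_1=Y+\Xi-34V$ satisfies $\tilde Y_1\preceq\tilde U$ and $\tilde Y_1\preceq M_1I$. Monotonicity of eigenvalues gives $\operatorname{tr}\psi(U)\ge\operatorname{tr}\tilde Y_1=\langle\Sigma_0,Y_1\rangle$. Since $\tilde S\succeq0$ and $\tilde U\succeq\psi(U)$, Lemma 1 yields

$$\langle S,U\rangle\ge\langle\tilde S,\psi(U)\rangle\ge\langle\Sigma_0,Y_1\rangle-C\sqrt\zeta\{N(\Delta)+J\}.$$

Subtract ⟨S, Ξ⟩ from both sides, and use $|\langle W,\Xi\rangle|+34\langle\Sigma_0,V\rangle\le C\zeta J$. The result follows when ζ is small enough. ∎

### Proof of Proposition 2

**Lemma 3**—Let R ⪰ 0 have rank at most r, let θ > 0, and put $\bar R_{jk}=\min(|R_{jk}|,\theta)$. For every H,

$$\sum_{j,k}|H_{jk}|\bar R_{jk}\le2\sqrt r\,\|H\|_\star\|\bar R\|_F.$$

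*Proof.* We may assume r ≥ 1. Multiply row and column j of R by $\min\{1,(\theta/R_{jj})^{1/2}\}$. The result is positive semidefinite, has rank at most r, has the same diagonal as $\bar R$, and is entrywise dominated by $\bar R$. Hence $\operatorname{tr}\bar R\le\sqrt r\|\bar R\|_F$. Write $H=H_1+H_2$ optimally. Since $\bar R_{jk}\le\bar R_{jj}+\bar R_{kk}$, the contribution of $H_1$ is at most $2\|H_1\|_\infty\operatorname{tr}\bar R$. That of $H_2$ is at most $\|H_2\|_F\|\bar R\|_F$. ∎

We also need two facts about B. Extend P linearly to negative arguments. As $w\le P'(0)$, this does not change the supremum defining B, so

$$wy+B(w,a)\ge P(a+y)-P(a)\qquad\text{for all real }y.\tag{6}$$

Taking $y=a-\hat a$ and using the Lipschitz bound on $P'$ gives

$$\{w-P'(\hat a)\}(a-\hat a)+B(w,a)\ge-2\gamma(a-\hat a)^2.\tag{7}$$

From now on C depends only on K and T. Let L be an integer with $2^L\ge2K^2$, to be fixed at the end. Set

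$$M=4^L,\qquad\gamma=1/(2M),\qquad\eta=1/(LM).$$

We work on the event that Proposition 1 holds for every t, with 5TKM in place of M. Hats denote quantities attached to $\hat{\mathbf\Omega}$, with $\hat Z^t$ as in (2).

**Step 1: exceptional entries.** Put $W^t=S^t-\Sigma_0^t$, $G^t=(\hat\Omega^t)^{-1}-\Sigma_0^t$ and $g_{jk}=\max_t|G^t_{jk}|$. By (2),

$$G^t-W^t=\hat w\circ\hat Z^t,\tag{8}$$

so $g_{jk}\le3\mu$. Define

$$H_{jk}=1\{j=k\}+\hat a_{jk}+2g_{jk},\qquad\mathcal A=\{(j,k):H_{jk}\ge\mu\}.$$

Regularity gives $\|H\|_\star\le1+3TK$. Outside $\mathcal A$ we have j ≠ k, $g_{jk}<\mu/2$ and $\hat a_{jk}=0$. Indeed, $0<\hat a_{jk}<\mu$ would give $\hat w_{jk}\ge\mu$ by (3), and then $g_{jk}\ge\mu/2$ by (8).

**Step 2: splitting the spectrum.** Diagonalize $(\hat\Omega^t)^{-1/2}\Delta^t(\hat\Omega^t)^{-1/2}$, with eigenvalues $x_{ti}>-1$. This gives $\Delta^t=\sum_ix_{ti}u_{ti}u_{ti}'$, where $\sum_iu_{ti}u_{ti}'=\hat\Omega^t$ and $u_{ti}'(\hat\Omega^t)^{-1}u_{ti}=1$. Since $I/(2K)\preceq\hat\Omega^t\preceq KI$, we have $u_{ti}'\Sigma_0^tu_{ti}\ge1/(2K^2)$. Put $\delta_{jk}=\sum_t|\Delta^t_{jk}|$ and

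$$\mathcal G=\sum_{t,i}\min(x_{ti}^2,|x_{ti}|,M),\qquad\mathcal P=\sum_{(j,k)\notin\mathcal A}\mu\min(\delta_{jk},M\mu).$$

Then $\sum_tN(\Delta^t)\le K^2\mathcal G$.

Let h range over the L values $2^{L+1},\dots,2^{2L}$. Summing two geometric series shows that $\sum_h\min(x^2/h,h)\le4\min(x^2,|x|,M)$ for every x. We can therefore fix one such h with

$$\mathcal E:=\sum_{t,i}\min(x_{ti}^2/h,h)\le4\mathcal G/L.$$

Write $\Delta^t=D^t+R^t$, where $D^t$ collects the terms with $x_{ti}\le h$ and $R^t\succeq0$ collects the rest. Put $b_{jk}=\sum_t|D^t_{jk}|$ and $r_{jk}=\sum_t|R^t_{jk}|$. Then

$$\operatorname{rank}R^t\le\mathcal E/h,\qquad\|b\|_F^2\le Ch\mathcal E.$$

**Step 3: a negligible error term.** Let θ = hμ, and put $\bar r=\min(r,\theta)$ and $\bar\delta=\min(\delta,\theta)$ entrywise. Note that $|\bar r-\bar\delta|\le b$. Let $\beta=\sum_{j,k}H_{jk}\bar r_{jk}$. Lemma 3, applied to each $R^t$, gives $\beta^2\le C(\mathcal E/h)\|\bar r\|_F^2$.

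On $\mathcal A$ we have $\bar r^2\le h\mu\bar r\le hH\bar r$. Outside $\mathcal A$ we have $\bar r^2\le2h\mu\bar\delta+2b^2$. Hence $\|\bar r\|_F^2\le Ch(\beta+\mathcal P+\mathcal E)$, and so $\beta^2\le C\mathcal E(\beta+\mathcal P+\mathcal E)$. It follows that $\beta\le C(\mathcal E+\sqrt{\mathcal E\mathcal P})$. With $\ell_{jk}=H_{jk}\bar r_{jk}+b_{jk}^2/h$, we obtain

$$\sum_{j,k}\ell_{jk}\le CL^{-1/2}(\mathcal G+\mathcal P),\qquad\bar\delta_{jk}^2\le2h\,\ell_{jk}\ \text{ on }\mathcal A.\tag{9}$$

**Step 4: the likelihood term.** Let $\mathcal A_0=\{(j,k)\in\mathcal A:\delta_{jk}\le\theta\}$, and let $\Delta_0^t$ be the restriction of $\Delta^t$ to $\mathcal A_0$. It is entrywise dominated by MH, so $\|\Delta_0^t\|\le(1+3TK)M$. Let $Y^t=\sum_i\min(x_{ti},M)u_{ti}u_{ti}'$. Then $Y^t\preceq\Delta^t$, $Y^t\preceq KMI$ and $\Delta^t\succeq-KI$. Thus Proposition 1 applies to $\Delta^t-\Delta_0^t$ and $Y^t-\Delta_0^t$. By (9),

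$$N(\Delta^t-\Delta_0^t)+J(\Delta^t-\Delta_0^t)\le2K^2\mathcal G+\mathcal P+2\sum_{\mathcal A}\bar\delta_{jk}^2\le CM(\mathcal G+\mathcal P).$$

Consequently

$$\langle S^t,\Delta^t\rangle\ge\langle\Sigma_0^t,Y^t\rangle+\langle W^t,\Delta_0^t\rangle-C(\mathcal G+\mathcal P)/L.$$

Next, $\langle(\Omega^t)^{-1},\Delta^t\rangle=\sum_ix_{ti}/(1+x_{ti})$. Therefore

$$\langle\Sigma_0^t,Y^t\rangle-\langle(\Omega^t)^{-1},\Delta^t\rangle\ge\sum_{x_{ti}\le h}\frac{x_{ti}^2}{1+x_{ti}}+\sum_{x_{ti}>h}\Big\{\frac{\min(x_{ti},M)}{2K^2}-1\Big\}-\langle G^t,D^t\rangle.$$

Since $h\ge4K^2$, the first two sums, added over t, are at least $\mathcal G/(4K^2)$. So the left side of (4) is at least

$$\frac{\mathcal G}{4K^2}-\frac CL(\mathcal G+\mathcal P)+\sum_{j,k}\phi_{jk},\tag{10}$$

where, omitting the subscripts jk and setting B = 0 on the diagonal,

$$\phi=B(w,a)+\sum_t\big(wz^t\Delta^t-G^tD^t+W^t\Delta_0^t\big).$$

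**Step 5: entrywise bounds.** The definition of a sign matrix gives $\sum_tz^t\Delta^t\ge a-\hat a\ge\sum_t\hat z^t\Delta^t$, and clearly $|a-\hat a|\le\delta$. Moreover,

$$\sum_t|G^tD^t|\le gb\le g\bar\delta+3\ell.\tag{11}$$

Indeed, if b > θ then $gb\le3\mu b\le3b^2/h$, and otherwise $b\le\bar\delta+\bar r$. There are three cases.

*Entries outside $\mathcal A$.* Here $\sum_tz^t\Delta^t=a=\delta$. By (6) and (3),

$$w\delta+B\ge\delta P'(2\delta)\ge\mu\min(\delta,M\mu).$$

Since g < μ/2, (11) gives $\phi\ge\frac12\mu\min(\delta,M\mu)-3\ell$.

*Entries in $\mathcal A\setminus\mathcal A_0$.* Here $\bar\delta=\theta$, so $g\bar\delta\le3\bar\delta^2/h\le6\ell$ by (9). Also $w(a-\hat a)\ge-2\mu\min(\delta,\hat a)$. If b ≥ δ/2, then $2\mu\delta\le2\delta^2/h\le8\ell$. Otherwise $\bar r\ge\theta/2\ge\mu$, and $2\mu\hat a\le2\ell$. Hence φ ≥ −17ℓ.

*Entries in $\mathcal A_0$.* By (8),

$$\phi=B+\sum_t(wz^t-\hat w\hat z^t)\Delta^t+\sum_tG^tR^t.$$

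By (7) and (9), the first two terms together are at least $-2\gamma\delta^2\ge-\delta^2/h\ge-2\ell$. The last is at least −gr. If r ≤ 2θ, then $gr\le2g\bar r\le\ell$. Otherwise b ≥ r/2 > θ, and $gr\le6\mu b\le6\ell$. Hence φ ≥ −8ℓ.

Inserting these bounds in (10) and using (9), the left side of (4) is at least

$$\frac{\mathcal G}{4K^2}+\frac{\mathcal P}2-CL^{-1/2}(\mathcal G+\mathcal P).$$

The constant C does not depend on L. For large L this expression is at least $\mathcal G/(8K^2)$, which proves (4) with $c=1/(8K^4)$. ∎

### Proof of Theorem 1

Take $w=w(\mathbf\Omega)$ in (4), so that all the B terms vanish. If $\mathbf\Omega$ is stationary, the left side is zero, and so $\mathbf\Omega=\hat{\mathbf\Omega}$.

For any $\mathbf\Omega\ne\hat{\mathbf\Omega}$, let $\mathbf\Omega_s=\hat{\mathbf\Omega}+s(\mathbf\Omega-\hat{\mathbf\Omega})$. The function $s\mapsto F(\mathbf\Omega_s)$ is continuous on [0, 1] and differentiable except at finitely many points. Where the derivative exists, s times it equals the left side of (4) at $\mathbf\Omega_s$ with $w=w(\mathbf\Omega_s)$. This is positive for s > 0. ∎

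### Proof of Theorem 2

Let $\mathbf\Omega=\mathbf\Omega^{(l+1)}$, $w=w(\mathbf\Omega^{(l)})$ and $\mathcal B=\sum_{j\ne k}B(w_{jk},a_{jk})$. Up to a constant, step 2 minimizes $F+\sum B(w_{jk},\cdot)$, and the added sum vanishes at $\mathbf\Omega^{(l)}$. The optimality condition for step 2 makes the first sum in (4) zero. Hence

$$F_l-F_{l+1}\ge\mathcal B\ge c\sum_tN(\Delta^t).\tag{12}$$

Now compare $\mathbf\Omega$ with $\hat{\mathbf\Omega}$ in step 2, and use the concavity of P and (7):

$$F_{l+1}\le\sum_{j\ne k}(\hat w_{jk}-w_{jk})(a_{jk}-\hat a_{jk})\le\mathcal B+2\gamma T\sum_t\|\Delta^t\|_F^2.$$

If $\sum_tN(\Delta^t)<1$, this sum equals $\sum_t\|\Delta^t\|_F^2$, and so $F_{l+1}\le C\mathcal B$. Otherwise $\mathcal B\ge c$. In either case $F_l-F_{l+1}\ge c'\min(1,F_{l+1})$ for some $c'=c'(K,T)>0$.

Thus $F_l\le1$ after at most $F_0/c'+1$ steps, and from then on $F_{l+1}\le F_l/(1+c')$. The Frobenius bound follows from (12). For the diagonal start, $F(\mathbf\Omega^{(0)})\le Tp\{1+\log(K+1)\}$ and $F(\hat{\mathbf\Omega})\ge-Tp\log K$. ∎

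### Proof of Theorem 3

We first show that Condition 2 implies $\|\Omega_0^t\|_\infty\le K^2$. The map $\Gamma_tD=(\Sigma_0^tD\Sigma_0^t)_{\bar E}$ is self-adjoint and invertible on matrices supported on Ē. By duality, $|D|_1\le K|\Gamma_tD|_1$. For $D=\mathbf e_j\mathbf e_j'\Omega_0^t+\Omega_0^t\mathbf e_j\mathbf e_j'$, the left side is twice the jth absolute row sum of $\Omega_0^t$, while $|\Gamma_tD|_1\le2K$.

In all three cases Condition 1 therefore holds with $2K^2$ in place of K, and it suffices to construct a $2K^2$-regular stationary point. We work on the corresponding event of Theorem 1, where $\sigma:=\max_t|W^t|_{\max}\le30K^2\tau$. We choose c ≤ 1/2 small, and then enlarge A so that σ ≤ cμ. The constants C below do not depend on c. The constructions follow Rothman et al. (2008) and Ravikumar et al. (2011).

*Case (a).* Decrease γ so that $\gamma T\le1/(8K^2)$. Let $\sum_t\|D^t\|_F^2=\rho^2$ with ρ ≤ 1/(2K). By Taylor's theorem, adding $\mathbf D$ to $\mathbf\Omega_0$ raises the likelihood part of F by at least $\sum_t\langle W^t,D^t\rangle+\rho^2/(8K^2)$. Outside Ē, use $P(x)\ge\mu x-\gamma x^2/2$. On Ē, use $P'\le2\mu$ and the Cauchy–Schwarz inequality. This gives

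$$F(\mathbf\Omega_0+\mathbf D)-F(\mathbf\Omega_0)\ge\frac{\rho^2}{16K^2}-3\mu\sqrt{T(p+q)}\,\rho.$$

The right side is positive for $\rho=49K^2\mu\sqrt{T(p+q)}$, which is at most 1/(2K) for small c. So F has a local minimizer inside this ball. It satisfies $\|\hat\Omega^t\|_\star\le K+1$ and $\|G^t\|_F\le2K^2\rho\le K$.

*Cases (b) and (c).* Let $\bar w=P'(\kappa/2)$ in (b) and $\bar w=P'(0)$ in (c). Put $\rho=4K(\sigma+\bar w)\le12K\mu$. In (b), inequality (3) forces μ ≤ cκ, and the row-sum bound gives $d\le2TK^2/\kappa$. So in both cases dρ ≤ Cc. In (b) we also have Tρ ≤ κ/2 for small c.

Let $\mathcal D$ be the set of tuples supported on Ē with entries at most ρ in size. For $\mathbf D\in\mathcal D$ and small c, the matrix $\Omega^t=\Omega_0^t+D^t$ is positive definite and $\|(\Omega^t)^{-1}\|_\infty\le2K$. Write

$$G^t=(\Omega^t)^{-1}-\Sigma_0^t=-\Sigma_0^tD^t(\Omega^t)^{-1}=-\Sigma_0^tD^t\Sigma_0^t+Q^t,$$

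where $Q^t=(\Sigma_0^tD^t)^2(\Omega^t)^{-1}$. Then $|G^t|_{\max}\le2K^2\rho$ and $|Q^t|_{\max}\le2K^3d\rho^2\le Cc\rho$. The weights $w(\mathbf\Omega)$ on E are at most $\bar w$.

Map $\mathbf D$ to the set of tuples

$$\Big(-\Gamma_t^{-1}\{W^t-Q^t+w(\mathbf\Omega)\circ Z^t\}_{\bar E}\Big)_{t\le T},$$

where $Z^t$ ranges over the sign matrices of $\Omega^t$. All entries are at most $K(\sigma+\bar w+Cc\rho)\le\rho$. The map has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. At that point (2) holds on Ē.

Outside Ē, (2) requires $|G^t_{jk}-W^t_{jk}|\le P'(0)$. In (b) the left side is at most $2K^2\rho+\sigma\le Cc\mu$. In (c) it is at most

$$(1-1/K)P'(0)+2(\sigma+|Q^t|_{\max})\le(1-1/K)P'(0)+Cc\mu.$$

Since $P'(0)\ge\mu$, the requirement holds in both cases for small c.

The resulting stationary point satisfies (5), $\|\hat\Omega^t\|_\infty\le K^2+1$ and $\|G^t\|_\infty\le2K^2d\rho\le K$. In (b), $\hat a_{jk}\ge\kappa/2$ on E. ∎

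### Proof of Corollary 1

Since $P_\nu'(\kappa/2)\le\mu/2$, we have κ ≥ 4ε. Let $\tilde\pi(x)=\pi_\infty\{1-(1-2x/\kappa)_+^2\}$. By concavity of π,

$$\tilde\pi(x)\le\pi_\infty\min(1,x/\varepsilon)\le\pi(x).$$

The derivative of $\tilde\pi$ lies in [0, μ] and is γ/4-Lipschitz, while $P_\nu'$ is γ/2-Lipschitz. So $P_\nu+\tilde\pi$ is admissible.

Every off-diagonal $\hat a_{jk}$ is either zero or at least κ/2. Hence $\hat{\mathbf\Omega}$ remains stationary for $P_\nu+\tilde\pi$, and by Theorem 1 it is the unique global minimizer for this penalty. Replacing $\tilde\pi$ by π leaves the objective unchanged at $\hat{\mathbf\Omega}$ and does not decrease it anywhere. ∎

### Proof of Theorem 4

(a) Take a unit vector v with $S^1v=0$. Let $\Omega^1=I+svv'$ and $\Omega^t=I$ for t > 1. Then F = −log(1 + s) + o(log s) as s → ∞.

(b) Let $\Lambda=\max\big[1,\{20n^2/(\nu-1)\}^{1/(\nu-1)}\big]$, so that $n^2\{P(\infty)-P(\Lambda)\}\le1/20$. Form ⌊p/n⌋ disjoint blocks of n variables. For one block, let X be the n × n data matrix in condition 1, with columns $x_1,\dots,x_n$. Let $y_1,\dots,y_n$ be the rows of $X^{-1}$.

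Let $\tilde y_1,\dots,\tilde y_{n-1}$ be the dual basis of $x_1,\dots,x_{n-1}$ in their span, and let u be a unit normal to that span. Put $s=u'x_n$ and $\zeta_j=\tilde y_j'x_n/\|\tilde y_j\|$. Given $x_1,\dots,x_{n-1}$, these variables are standard normal, and s is independent of the $\zeta_j$. Moreover,

$$y_n=u/s,\qquad y_j=\tilde y_j-\zeta_j\|\tilde y_j\|u/s,\qquad\|\tilde y_j\|\ge1/\|x_j\|.$$

Call the block *good* if $|\zeta_j|\ge1/(4n)$ and $\|x_j\|\le2n$ for all j < n, and $|s|\le s_0:=1/(40n^{3/2}\sqrt\Lambda)$. By a union bound and Markov's inequality, the first two requirements hold with probability at least 1/2. So a block is good with probability at least $s_0/3$.

In a good block, each $y_j$ has length at least $1/(8n^2s_0)$, and $y_j/\|y_j\|$ is within 1/10 of ±u. Hence, for $\frac12I\preceq U\preceq\frac32I$ and all j, k,

$$n|y_j'Uy_k|\ge n\|y_j\|\|y_k\|/5\ge\Lambda.\tag{13}$$

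Let $S_*^t$ be the block of $S^t$, which is almost surely invertible. Consider the objective for this block on the compact set where $\frac12(S_*^t)^{-1}\preceq\Omega^t\preceq\frac32(S_*^t)^{-1}$ for all t. The entries of $\Omega^1$ have the form $ny_j'Uy_k$, so by (13) the penalty varies by at most 1/20 on this set. On its boundary, the likelihood part exceeds its value at $\Omega^t=(S_*^t)^{-1}$ by at least 1/2 − log(3/2) > 1/20. So there is an interior minimizer, and its graph is complete.

Choose any collection of good blocks. Use these minimizers on the chosen blocks, $1/S^t_{jj}$ on the remaining diagonal, and zero elsewhere. This is a local minimizer among tuples with the same block structure. Now add off-block matrices $O^t$ to a nearby block diagonal tuple. By convexity, the likelihood part changes by at least $\sum_t\langle S^t,O^t\rangle$. This is at least $-15\tau\sum_t|O^t|_1$ on the event $\max_t|W^t|_{\max}\le15\tau$, which has probability at least $1-Tp^{-2}$. For small $O^t$ the penalty rises by $\mu\sum_t|O^t|_1$. Hence the point is a local minimizer of F. The empty collection gives the diagonal minimizer, which is 2-regular because $|S^t_{jj}-1|\le1/2$.

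The number of good blocks is binomial with mean at least $\lfloor p/n\rfloor s_0/3$, which is at least 2m for a suitable $c_\nu$. By Chernoff's bound, it is at least m with probability at least $1-e^{-m/4}$. ∎
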